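# The optimal width exponent for the deep Kolmogorov method with shallow networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep Kolmogorov method approximates the solution of a heat partial differential equation (PDE) in $d$ space dimensions by fitting a neural network to Monte Carlo data. Cîmpean, Do, Gonon, Jentzen, and Popescu bounded its mean squared error by a sampling error, an optimization error, and a term which decays with exponent $2/(d+5)$ in the width of the network. We prove that the best exponent in this estimate is exactly $\min\{4,10/(d+1)\}$. It is attained by ReLU networks with one hidden layer and parameters in $[-1,1]$. For one explicit solution, ReLU networks with one hidden layer achieve no larger exponent, however large their parameters are. Linear approximation reaches the exponent $10/d$. Shallow networks therefore pay a full dimension for the time variable, although the PDE determines the dependence on time.

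**Contents**

1. Introduction
2. A priori estimates for shallow ANNs with unrestricted parameters
3. Error estimates for shallow ANN approximations
4. Lower bounds for shallow ANN approximations
5. Optimal error estimates for the deep Kolmogorov method

## 1. Introduction

Many numerical schemes for PDEs now represent the unknown by an artificial neural network (ANN). One of the simplest is the deep Kolmogorov method (DKM) of Beck et al. [3], which uses the Feynman–Kac formula to turn a linear parabolic PDE into a regression problem. Cîmpean et al. [1] analyzed its space-time version for heat PDEs. Their estimate holds for all depths, and its approximation term is $c\,(\text{width})^{-2/(d+5)}$.

That term comes from approximating the solution by a shallow ANN as if it were an arbitrary $C^2$-function of $d+1$ variables. However, a solution is determined by its terminal value, which is a function of only $d$ variables. This raises the following question.

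> *How much does a shallow ANN gain from the fact that its target solves the heat PDE? In particular, does it save the time dimension?*

In this work we answer this question. Shallow ANNs gain all the regularity that the PDE provides, but they do not save the time dimension. For $d\ge2$ the exponents of the squared $L^2$-error compare as follows.

| Approximation with $N$ neurons or basis functions | Exponent of $1/N$ |
|---|---|
| Estimate in [1] | $2/(d+5)$ |
| Shallow ANNs, general $C^2$-functions [17, 23] | $4/(d+1)$ |
| **Shallow ANNs, $C^2$-solutions (Theorem 1.2, optimal)** | $10/(d+1)$ |
| Linear spaces, $C^2$-solutions (Remark 3.6) | at least $10/d$ |

The dimension is fixed throughout, and constants depend on it. We do not estimate the optimization error. Our lower bounds concern one hidden layer and match the upper bounds up to a factor $N^{o(1)}$.

### 1.1. Artificial neural networks (ANNs)

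We use the ANNs of [1, Definition 1.1], written in terms of affine maps.

**Definition 1.1 (ANNs).** Let $\sigma(z)=\max\{z,0\}$, acting componentwise on vectors. For $L\ge2$ and $\ell=(\ell_0,\dots,\ell_L)\in\mathbb N^{L+1}$ let $\mathfrak d(\ell)=\sum_{i=1}^L\ell_i(\ell_{i-1}+1)$. A vector $\theta\in\mathbb R^{\mathfrak d(\ell)}$ lists the coefficients of affine maps $\mathcal A_i\colon\mathbb R^{\ell_{i-1}}\to\mathbb R^{\ell_i}$, and we put
$$\mathcal N^{\ell,\theta}=\mathcal A_L\circ\sigma\circ\mathcal A_{L-1}\circ\dots\circ\sigma\circ\mathcal A_1 .$$
For $N\in\mathbb N$ and $R\in(0,\infty]$ let $\Sigma_{N,R}$ be the set of functions
$$y\mapsto c_0+\textstyle\sum_{i=1}^Nc_i\,\sigma(w_i\cdot y+b_i)\tag{1.1}$$
whose scalar parameters are real and have absolute value at most $R$.

We write $\|\cdot\|$ for the Euclidean norm. For an affine function $A(y)=w\cdot y+b$ we put $\|A\|=\|(w,b)\|$. The Fourier transform is $\hat f(\xi)=\int f(y)e^{-\mathbf i\xi\cdot y}\,dy$.

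### 1.2. The optimal width exponent for the deep Kolmogorov method

The following theorem has the hypotheses of [1, Theorem 1.2]. As there, a $C^2$-function on a closed set is the restriction of a $C^2$-function on the whole space.

**Theorem 1.2.** *Let $T\in(0,\infty)$, $d\in\mathbb N$, let $D\subseteq\mathbb R^d$ be non-empty, open, and bounded, and let $\mathcal U$ be the set of at most polynomially growing $u\in C^2([0,T]\times\mathbb R^d,\mathbb R)$ with*
$$\partial_tu+\tfrac12\Delta_xu=0\qquad\text{on }(0,T)\times\mathbb R^d.\tag{1.2}$$
*For $m\in\mathbb N$ let $\mathbb T_m$ be uniform on $[0,T]$, let $\mathbb X_m$ be uniform on $D$, and let $W^m$ be a standard Brownian motion in $\mathbb R^d$, all of them independent. For $u\in\mathcal U$, $M\in\mathbb N^2$, $L\ge2$, $\ell\in\{d+1\}\times\mathbb N^{L-1}\times\{1\}$ let*
$$\mathbb F_{M,\ell}(\theta)=\frac1{M_1}\sum_{m=1}^{M_1}\Big|\mathcal N^{\ell,\theta}(\mathbb T_m,\mathbb X_m)-\frac1{M_2}\sum_{n=1}^{M_2}u\big(T,\mathbb X_m+W^{mM_2+n}_{T-\mathbb T_m}\big)\Big|^2,$$
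*and let $\beta=\min\{4,\frac{10}{d+1}\}$. Then the following statements hold.*

*(i) For every $u\in\mathcal U$ there exists $c\in(0,\infty)$ such that for all $R\in(1,\infty)$, all $M,L,\ell$, and every random variable $\vartheta$ in $[-R,R]^{\mathfrak d(\ell)}$ we have*
$$\begin{aligned}\mathbb E\Big[\int_{[0,T]\times D}|u-\mathcal N^{\ell,\vartheta}|^2\Big]&\le[R+\max\{\ell_1,\dots,\ell_{L-1}\}]^{cL}M_1^{-1/2}+c\,[\min\{\ell_1,\dots,\ell_{L-1}\}]^{-\beta}\\&\quad+c\,\mathbb E\Big[\mathbb F_{M,\ell}(\vartheta)-\inf_{\theta\in[-R,R]^{\mathfrak d(\ell)}}\mathbb F_{M,\ell}(\theta)\Big].\end{aligned}\tag{1.3}$$

*(ii) There exists a bounded $u\in\mathcal U$ such that for every $\varepsilon>0$ and all sufficiently large $N$ we have*
$$\inf_{f\in\Sigma_{N,\infty}}\int_{[0,T]\times D}|u-f|^2\ge N^{-\beta-\varepsilon}.\tag{1.4}$$

*(iii) For this $u$, statement (i) fails for every exponent larger than $\beta$, even if it is only required for $L=2$ and $R\ge c$.*

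Theorem 1.2 is deduced in Section 5 from Theorems 3.5 and 4.5, which are the main results of this work. They show that the optimal exponent for terminal values with $s\in\mathbb N$ derivatives is
$$\beta_s=\min\Big\{4,\frac{2s+2}{d+1}\Big\}.\tag{1.5}$$
The PDE forces every $u\in\mathcal U$ to have a terminal value with $s=4$ weak derivatives.

Informally, (1.5) arises as follows. The part of the solution with spatial frequency about $K$ has size $K^{-s}$ and lives for a time $K^{-2}$. Its squared norm is therefore $K^{-2s-2}$, and it has $K^d$ degrees of freedom. The kink of a neuron moves through space at constant speed and does not fade. To imitate the decay, an ANN must superpose about $K$ different speeds for each degree of freedom, which takes $K^{d+1}$ neurons. The cap $4$ is the usual limit of piecewise linear approximation.

### 1.3. Literature review

Generalization estimates for the DKM can be found in [4, 5, 28]. The work closest to ours is [1], whose width exponent rests on Mao & Zhou [18].

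For shallow ReLU ANNs on $\mathbb R^n$, Sobolev smoothness $r\le(n+3)/2$ gives the $L^2$-rate $N^{-r/n}$; see Petrushev [23] and Mao, Siegel & Xu [17]. We refer to [29] for Hölder classes and to [15, 27] for recent extensions. Functions in $\mathcal U$ have isotropic Sobolev smoothness $5/2$ and in general no more, so these Sobolev results lead at best to the exponent $5/(d+1)$.

A second line of work treats parabolic PDEs with data of Barron type. E & Wojtowytsch [10] show that the heat evolution of a Barron function is a Barron function of $(\sqrt t,x)$. Choi et al. [8] obtain space-time rates $N^{-1/2}$ for spectral Barron data, and Ji & Wang [13] treat variable coefficients with cosine networks. In large dimension such assumptions are not implied by $u\in\mathcal U$.

Lower bounds on smoothness classes are usually obtained from metric entropy or pseudo-dimension; see [17, 22, 25]. Such counting arguments apply equally to linear spaces, so by Remark 3.6 they cannot give (1.4). Other known obstructions are the lack of localization of shallow ANNs [9] and the Fourier support arguments of [12, 26] for growing dimension. Oskolkov [20] studied a related question for the Laplace equation and found that ridge approximation in the plane is unusually efficient for harmonic functions. We know of no earlier determination of the shallow exponent for solutions of the heat PDE.

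Several of our tools are borrowed.

- Lemma 3.2 is a form of stratified Maurey sampling [2, 14, 16, 25].
- Lemma 3.4 is a ridgelet-type expansion [6] with directions sampled as in linograms [11].
- Extending the semigroup to negative times, frequency by frequency, also appears in [8].
- The link between ReLU neurons and the Radon transform is developed in [19].
- Generic projections are used in [7] to compare sliced and ordinary transport distances, much as we use them in Section 2.
- The factors in (4.2) are the notch filters of signal processing.

The main new step is to apply such filters to the speeds of the neurons. This produces test functions which nearly annihilate a given ANN, stay on one side of the terminal time, and still detect the solution.

### 1.4. Structure of this article

Section 2 contains an a priori estimate which lets us dispense with parameter bounds. Section 3 proves the upper bounds and Section 4 the lower bounds. In Section 5 we apply both to the DKM.

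## 2. A priori estimates for shallow ANNs with unrestricted parameters

A test function which nearly annihilates each neuron could still detect their sum, because the outer weights may be huge. Proposition 2.1 rules this out, provided the test function also nearly annihilates slightly perturbed neurons. We use it in Proposition 4.4. Since $\sigma(z)=(z+|z|)/2$, we may work with absolute values.

**Proposition 2.1.** *Let $n\ge2$ and let $O\subseteq\mathbb R^n$ be open and bounded. Then there exists $c_*\in(0,\infty)$ with the following property. Let $N\in\mathbb N$, $\eta\in(0,\frac12]$, $0<\delta\le B$, let $A_i(y)=w_i\cdot y+b_i$ with $\|w_i\|=1$ for $1\le i\le N$, and let $f$ be the sum of an affine function and $\sum_{i=1}^Nc_i|A_i|$ with $c_i\in\mathbb R$. Let $\phi\in C^3_c(O,\mathbb C)$ satisfy $\|\phi\|_{C^3}\le B$, and assume that*

*(a) the convex hull of $\operatorname{supp}\phi$ has distance at least $\eta$ from $\mathbb R^n\setminus O$,*

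*(b) $\int\phi A=0$ for every affine $A$, and*

*(c) $\big|\int\phi\,|A|\big|\le\delta$ for every affine $A$ with $\min_i\|A-A_i\|\le\eta$.*

*Then*
$$\Big|\int\phi f\Big|\le(N/\eta)^{c_*}\,\delta^{1/3}B^{2/3}\,\|f\|_{L^1(O)}.$$

*Proof of Proposition 2.1.* In this proof $C$ denotes constants which depend only on $n$ and $O$, and $X\preceq Y$ means $X\le(N/\eta)^CY$. As $N/\eta\ge2$, this notation absorbs constant factors. Put $\Delta=\delta^{1/3}B^{2/3}$. We may assume that $\phi$ is real and that $A_i\ne\pm A_j$ for $i\ne j$.

*Step 1: Clusters.* Consider the metric $r_{ij}=\min\{\|A_i-A_j\|,\|A_i+A_j\|\}$. Let $\rho=\eta^2/(C_0N)$, where $C_0=C_0(n,O)$ is large. Join $i$ and $j$ if $r_{ij}\le\rho$, and let $I$ be a connected component of this graph. For $j\in I$ we have $r_{ij}\le N\rho$ if $i\in I$, and $r_{ij}>\rho$ otherwise. There are at most $N$ components, so by (b) it suffices to show that
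$$\Big|\sum_{j\in I}c_j\int\phi\,|A_j|\Big|\preceq\Delta\|f\|_{L^1(O)}.\tag{2.1}$$

If no $A_j$ with $j\in I$ has a zero in the convex hull of $\operatorname{supp}\phi$, the left side vanishes by (b). Otherwise, by (a), a rigid motion arranges that $A_{j_0}(y)=y_n$ for some $j_0\in I$ and that $O$ contains the open ball of radius $\eta$ about $0$. This motion changes the norms of affine functions by at most a factor $C$.

Write $y=(y',y_n)$. For $j\in I$ we then have $|w_{j,n}|\ge\frac12$ and
$$A_j(y)=w_{j,n}\,(y_n-Z_j(y')),$$
where the affine functions $Z_j$ satisfy $\|Z_j\|\le CN\rho$ and $\|Z_i-Z_j\|\le Cr_{ij}$ for $i,j\in I$.

For $j\in I$ and any $i\ne j$ let $G_{ij}(y')=A_i(y',Z_j(y'))$. Then $A_i=\lambda A_j+G_{ij}$ for some $\lambda\in\mathbb R$. Comparing the norms of the gradients gives $\big||\lambda|-1\big|\le\|G_{ij}\|$. Hence $r_{ij}\le C\|G_{ij}\|$.

*Step 2: Generic segments.* Fix $n$ closed balls in $\{y'\in\mathbb R^{n-1}:\|y'\|<\frac12\}$ such that any $n$ points, one from each ball, are affinely independent. Choose $p_k/\eta$ uniformly at random in the $k$-th ball, and let $J=[-\eta/2,\eta/2]$. For every affine $G\ne0$ and every $\epsilon>0$ we have
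$$\mathbb P\big(|G(p_k)|\le\epsilon\eta\|G\|\big)\le C\epsilon,\qquad\mathbb E\int_J|f(p_k,r)|\,dr\le C\eta^{1-n}\|f\|_{L^1(O)}.$$
By a union bound and Markov's inequality we can fix $p_1,\dots,p_n$ such that, for all $k$, $j\in I$, and $i\ne j$,
$$r_{ij}\preceq|G_{ij}(p_k)|,\qquad\int_J|f(p_k,r)|\,dr\preceq\|f\|_{L^1(O)}.\tag{2.2}$$

If $w_{i,n}\ne0$, let $z_{i,k}$ be the zero of $A_i(p_k,\cdot)$ and put $z_i=(z_{i,1},\dots,z_{i,n})$. For $j\in I$ we have $|G_{ij}(p_k)|\le|z_{i,k}-z_{j,k}|$. Thus (2.2) gives, for all $k$ and $j\in I$,
$$\|z_i-z_j\|\preceq|z_{i,k}-z_{j,k}|\quad(i\in I),\qquad1\preceq|z_{i,k}-z_{j,k}|\quad(i\notin I).\tag{2.3}$$

*Step 3: The response of one neuron.* For $z\in\mathbb R^n$ let $Z^z$ be the affine function whose values at $p_1,\dots,p_n$ are the coordinates of $z$. Then $\|Z^z\|\le C\|z\|/\eta$. Put
$$\Psi(z)=\int\phi(y)\,|y_n-Z^z(y')|\,dy=\int\phi\big(y',y_n+Z^z(y')\big)\,|y_n|\,dy.$$
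By (c) there is $C_1=C_1(n,O)\ge1$ such that $|\Psi|\le\delta$ on the ball of radius $\varrho=\eta^2/C_1$. By the second formula, the third derivatives of $\Psi$ are $\preceq B$ there.

Taylor's formula with a step of order $\varrho(\delta/B)^{1/3}$ now shows that $\Psi$ and its first two derivatives are $\preceq\Delta$ on the ball of radius $\varrho/2$. We take $C_0$ so large that this smaller ball contains all $z_j$ with $j\in I$.

*Step 4: Reduction to one variable.* Join the points $z_j$, $j\in I$, by a polygon in the order of their first coordinates, and call its initial point $z_*$. By (2.3), the arc from $z_i$ to $z_j$ has length $\preceq|z_{i,1}-z_{j,1}|\preceq|z_{i,k}-z_{j,k}|$ for every $k$. Integrating along the polygon, put
$$v_{j,k}=\frac{\Psi(z_*)}n+\int_{z_*}^{z_j}\partial_k\Psi(\zeta)\,d\zeta_k,\qquad v'_{j,k}=\partial_k\Psi(z_j).$$
Then $\sum_kv_{j,k}=\Psi(z_j)$ and $|v_{j,k}|+|v'_{j,k}|\preceq\Delta$. Moreover, for $i,j\in I$,
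$$\begin{aligned}|v_{i,k}-v_{j,k}-v'_{j,k}(z_{i,k}-z_{j,k})|&\preceq\Delta|z_{i,k}-z_{j,k}|^2,\\|v'_{i,k}-v'_{j,k}|&\preceq\Delta|z_{i,k}-z_{j,k}|.\end{aligned}\tag{2.4}$$

Let $h_k\in C^1(J)$ be the piecewise cubic Hermite interpolant with the following data. At $z_{j,k}$, $j\in I$, it has value $v_{j,k}$ and slope $v'_{j,k}$. At the endpoints of $J$ and at all $z_{i,k}\in J$ with $i\notin I$, it has value and slope $0$.

Every cubic $h$ on an interval $[a,b]$ satisfies
$$|h''|\le6\,\frac{|h(b)-h(a)-h'(a)(b-a)|}{(b-a)^2}+4\,\frac{|h'(b)-h'(a)|}{b-a}.$$
Together with (2.3), (2.4), and $|z_{j,k}|\le\eta/4$ for $j\in I$, this gives $\|h_k''\|_\infty\preceq\Delta$. Two integrations by parts yield
$$\sum_{k=1}^n\int_Jf(p_k,r)h_k''(r)\,dr=2\sum_{j\in I}c_j|w_{j,n}|\Psi(z_j)=2\sum_{j\in I}c_j\int\phi\,|A_j|.$$
Now (2.2) implies (2.1). ∎

## 3. Error estimates for shallow ANN approximations

In this section we prove the upper bound, Theorem 3.5. We expand the solution into ridge functions supported on thin slabs (Lemma 3.4) and discretize the expansion at random (Lemma 3.2).

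### 3.1. Discretization of ridge expansions

**Definition 3.1.** Let $Q\subseteq\mathbb R^n$ be bounded and measurable. A *ridge expansion* of $v\colon Q\to\mathbb R$ is a countable representation $v=\sum_\alpha h_\alpha\circ A_\alpha$, with $A_\alpha$ affine and $h_\alpha\in C^2(\mathbb R,\mathbb R)$ supported in $[-1,1]$, for which
$$S=\sum_\alpha\big(\|h_\alpha''\|_\infty^2\,\mu_\alpha\big)^{1/5}\qquad\text{and}\qquad V=\sum_\alpha\|h_\alpha''\|_\infty(1+\|A_\alpha\|)$$
are finite. Here $\mu_\alpha$ is the volume of $\{y\in Q:|A_\alpha(y)|\le1\}$.

The quantities $S$ and $V$ add when expansions are added. A fixed invertible affine change of variables alters them by at most a constant factor.

**Lemma 3.2.** *There exists an absolute constant $C$ such that for every ridge expansion of $v$ and every $N\in\mathbb N$ there exist $N'\le C(N+V)$ and $f\in\Sigma_{N',1}$ with $\int_Q|v-f|^2\le CS^5N^{-4}$.*

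*Proof of Lemma 3.2.* Let $h\in C^2(\mathbb R)$ be supported in $[-1,1]$, let $a=\|h''\|_\infty$, and divide $[-1,1]$ into $k$ equal cells. Let $I_kh$ be the piecewise linear interpolant of $h$. On a cell $[l,r]$ we have
$$h(z)-I_kh(z)=-\int_l^rG(z,b)h''(b)\,db,\qquad G(z,b)=\frac{(\min\{z,b\}-l)(r-\max\{z,b\})}{r-l}.$$
In each cell choose $b$ uniformly at random and replace the integral by $(r-l)G(z,b)h''(b)$. This defines a random continuous piecewise linear function $h^{[k]}$, supported in $[-1,1]$, with
$$\mathbb E\,h^{[k]}=h,\qquad|h^{[k]}-h|\le Cak^{-2}.$$
It has at most $2k+1$ kinks, and the absolute jumps of its slope sum to at most $6a$. Hence $h^{[k]}=\sum_{i\le2k+1}c_i\sigma(\cdot-b_i)$ with $|b_i|\le1$ and $\sum_i|c_i|\le6a$.

Put $a_\alpha=\|h_\alpha''\|_\infty$ and discard the terms with $a_\alpha\mu_\alpha=0$. We may assume $S>0$. Let
$$\nu_\alpha=NS^{-1}(a_\alpha^2\mu_\alpha)^{1/5},\qquad k_\alpha=\lceil\nu_\alpha\rceil,\qquad q_\alpha=\min\{1,\nu_\alpha\}.$$
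Independently for each $\alpha$, let $f_\alpha=q_\alpha^{-1}h_\alpha^{[k_\alpha]}\circ A_\alpha$ with probability $q_\alpha$, and let $f_\alpha=0$ otherwise. Then $\mathbb Ef_\alpha=h_\alpha\circ A_\alpha$ and
$$\int_Q\operatorname{Var}f_\alpha\le Ca_\alpha^2\mu_\alpha\nu_\alpha^{-4},$$
where for $\nu_\alpha<1$ we used $\nu_\alpha^{-1}\le\nu_\alpha^{-4}$.

Thus $f=\sum_\alpha f_\alpha$ has expected squared error at most $CS^5N^{-4}$. Its expected number of neurons is at most $5N$. The expected sum of $|c|\,\|A\|$ over its neurons $c\,\sigma(A)$ is at most $6V$. By Markov's inequality some realization satisfies all three bounds with an additional factor $4$.

Finally, by homogeneity, $c\,\sigma(A)$ is a sum of $\lceil|c|\,\|A\|\rceil$ neurons with parameters in $[-1,1]$. ∎

**Lemma 3.3.** *Every $v\in C^\infty(\mathbb R^n,\mathbb R)$ has a ridge expansion on every bounded measurable $Q\subseteq\mathbb R^n$.*

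*Proof of Lemma 3.3.* Choose $\lambda>0$ with $\lambda\|y\|\le\frac12$ on $Q$. After a cutoff and a periodization, $v(y)=\sum_{k\in\mathbb Z^n}v_ke^{\mathbf i\lambda k\cdot y}$ on $Q$ with rapidly decreasing $v_k$. Let $\zeta\in C_c^\infty((-1,1))$ equal $1$ on $[-\frac12,\frac12]$. Then
$$A_k(y)=\frac{\lambda k\cdot y}{1+\|k\|},\qquad h_k(z)=\zeta(z)\operatorname{Re}\big(v_ke^{\mathbf i(1+\|k\|)z}\big)$$
define a ridge expansion. ∎

### 3.2. Ridge expansions for frequency blocks

The next lemma expands a space-time frequency block into essentially $K^{d+1}$ terms.

**Lemma 3.4.** *Let $d\in\mathbb N$, $p=2d+4$, and $K\ge1$. For $k\in\mathbb Z^d$ with $\|k\|\le K$ let $a_k\in C^p(\mathbb R,\mathbb C)$ be supported in $\{\frac12\le|r|\le2\}$. Put $\mathbf a^2=\sum_k\|a_k\|_{C^p}^2$ and $\omega_{m,j}=1+\|(m,j)\|/K$. Then there exist $h_{m,j}\in C^2(\mathbb R,\mathbb C)$, $(m,j)\in\mathbb Z^d\times\mathbb Z$, supported in $[-1,1]$, such that for all $\tau\in\mathbb R$, $x\in[-\frac12,\frac12]^d$ we have*
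$$\sum_k\int a_k(r)e^{\mathbf i(r\tau+k\cdot x)}\,dr=\sum_{m,j}h_{m,j}(\tau+m\cdot x-j).\tag{3.1}$$
*Moreover, with $C$ depending only on $d$,*
$$\sum_{m,j}\|h_{m,j}''\|_\infty^{2/5}\le C\big(\mathbf a^2K^{4(d+1)}\big)^{1/5},\qquad\sum_{m,j}\omega_{m,j}\|h_{m,j}''\|_\infty\le C\mathbf aK^{(d+1)/2}.\tag{3.2}$$

*Proof of Lemma 3.4.* Let $\chi\in C_c^\infty((-1,1)^d)$ equal $1$ on $[-\frac12,\frac12]^d$. For $\frac12\le|r|\le2$, the Fourier series on the centered cube of side $2\pi/|r|$ reads
$$\chi(x)e^{\mathbf ik\cdot x}=\Big(\frac{|r|}{2\pi}\Big)^d\sum_{m\in\mathbb Z^d}\hat\chi(rm-k)\,e^{\mathbf irm\cdot x}.$$
Hence the left side of (3.1) equals $\sum_mh_m(\tau+m\cdot x)$, where
$$h_m(z)=\int b_m(r)e^{\mathbf irz}\,dr,\qquad b_m(r)=\Big(\frac{|r|}{2\pi}\Big)^d\sum_ka_k(r)\hat\chi(rm-k).$$

Each $r$-derivative costs at most a factor $C(1+\|m\|)\le CK(1+\|m\|/K)$. In addition, $1+\|m\|/K\le3(1+\|rm-k\|)$. Since $\hat\chi$ is a Schwartz function, it follows for $0\le i\le p$ that
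$$(1+\|m\|/K)^pK^{-i}|b_m^{(i)}(r)|\le C\sum_k\|a_k\|_{C^p}(1+\|rm-k\|)^{-d-1}.$$
The kernel on the right has bounded sums over $m$ and over $k$. Schur's test and Plancherel's theorem therefore give, for $0\le l\le3$,
$$\sum_m(1+\|m\|/K)^{2p}\int(1+|z|/K)^{2p}\,|h_m^{(l)}(z)|^2\,dz\le C\mathbf a^2.$$

Choose $\zeta\in C_c^\infty((-1,1))$ with $\sum_{j\in\mathbb Z}\zeta(\cdot-j)=1$, and put $h_{m,j}(z)=\zeta(z)h_m(z+j)$. Then (3.1) holds, and $\|h_{m,j}''\|_\infty\le C\|h_m\|_{H^3(j-1,j+1)}$. Consequently
$$\sum_{m,j}\omega_{m,j}^{2p}\|h_{m,j}''\|_\infty^2\le C\mathbf a^2.$$
Hölder's inequality now gives (3.2), because $\sum\omega_{m,j}^{2-2p}\le\sum\omega_{m,j}^{-p/2}\le CK^{d+1}$. ∎

### 3.3. Error estimates for solutions of heat PDEs

From now on $T$, $d$, and $D$ are as in Theorem 1.2, and $Q=[0,T]\times D$. For continuous and at most polynomially growing $g\colon\mathbb R^d\to\mathbb R$ we put
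$$u_g(t,x)=\mathbb E\big[g(x+W^1_{T-t})\big],\qquad\mathcal E_{N,R}(g)=\inf_{f\in\Sigma_{N,R}}\int_Q|u_g-f|^2.$$

**Theorem 3.5.** *Let $s\in\mathbb N$ and let $g\in H^s_{\mathrm{loc}}(\mathbb R^d)$ be continuous and at most polynomially growing. Then there exists $c\in(0,\infty)$ such that for all $N\in\mathbb N$ we have*
$$\mathcal E_{N,1}(g)\le\begin{cases}cN^{-\beta_s}&\text{if }s\ne2d+1,\\cN^{-4}(\ln(2N))^5&\text{if }s=2d+1.\end{cases}$$

*Proof of Theorem 3.5.* In this proof constants may depend on $g,s,d,T,D$. We construct a ridge expansion, so we may change variables affinely. After a time reversal and a parabolic scaling we have $\overline D\subseteq(-\frac12,\frac12)^d$, and the target $v$ solves $\partial_tv=\Delta v$ with initial value again denoted by $g$.

Let $\tilde g=\sum_kg_ke^{\mathbf ik\cdot x}$ be a real, continuous, $2\pi$-periodic $H^s$-function which equals $g$ on $[-2,2]^d$. Then
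$$v(t,x)=v_0(t,x)+\sum_{k\ne0}g_ke^{\mathbf ik\cdot x-\|k\|^2t},\tag{3.3}$$
where $v_0-g_0$ is the heat evolution of $g-\tilde g$. The heat kernel, extended by zero to $t\le0$, is smooth away from the origin and has Gaussian decay. Hence $v_0$ extends smoothly to $\mathbb R\times(-2,2)^d$. By a cutoff and Lemma 3.3, it has a ridge expansion on $Q$.

Let $K_*$ be the power of two with $K_*^{d+1}\le N<(2K_*)^{d+1}$. By Parseval's identity, the sum of the terms with $\|k\|>K_*$ has squared $L^2(Q)$-norm at most
$$C\sum_{\|k\|>K_*}|g_k|^2\|k\|^{-2}\le CK_*^{-2s-2}\le CN^{-(2s+2)/(d+1)}.\tag{3.4}$$

We split the remaining terms into blocks $K/2<\|k\|\le K$ with $K\in\{1,2,4,\dots,K_*\}$. Fix a Schwartz function $E$ with $E(t)=e^{-t}$ for $t\ge0$. Fix also a smooth $\psi\ge0$, supported in $\{\frac12\le|r|\le2\}$, with $\sum_{\lambda\in2^{\mathbb Z}}\psi(r/\lambda)=1$ for $r\ne0$. Fourier inversion gives, for $t\ge0$,
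$$g_ke^{-\|k\|^2t}=\sum_{\lambda\in2^{\mathbb Z}}\int a_k^\lambda(r)e^{\mathbf ir\lambda K^2t}\,dr,\qquad a_k^\lambda(r)=g_k\frac{\lambda K^2}{2\pi\|k\|^2}\,\psi(r)\,\hat E\Big(\frac{\lambda K^2r}{\|k\|^2}\Big).$$

For each pair $(K,\lambda)$ we apply Lemma 3.4 with $\tau=\lambda K^2t$ and take real parts. Here $\mathbf a\le CK^{-s}\lambda(1+\lambda)^{-3}$. The resulting affine functions $A(t,x)=\lambda K^2t+m\cdot x-j$ satisfy
$$\operatorname{vol}\{y\in Q:|A(y)|\le1\}\le\frac2{\lambda K^2},\qquad1+\|A\|\le C(1+\lambda)K^2\omega_{m,j}.$$
By (3.2), this pair contributes at most
$$C\big(\lambda(1+\lambda)^{-6}K^{4d+2-2s}\big)^{1/5}\ \text{ to }S,\qquad C\lambda(1+\lambda)^{-2}K^{(d+5)/2-s}\ \text{ to }V.$$

Both bounds are summable over $\lambda$, and $(d+5)/2-s\le d+1$. Thus (3.3), truncated at $K_*$, has a ridge expansion with
$$S\le C\sum_{K\in\{1,2,4,\dots,K_*\}}K^{(4d+2-2s)/5},\qquad V\le CN.$$
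We return to the original variables and apply Lemma 3.2. With (3.4), this gives the asserted error with at most $CN$ neurons. It remains to replace $N$ by $\lfloor N/C\rfloor$ and to use $f=0$ for small $N$. ∎

**Remark 3.6.** Consider the span of the functions $e^{\mathbf ik\cdot x-\|k\|^2t}$ with $\|k\|\le N^{1/d}$ and the polynomials in $(t,x)$ of degree at most $N^{1/(d+1)}$. It has dimension $O(N)$ and does not depend on $g$. By (3.3), the first inequality in (3.4), and Jackson's theorem for the smooth function $v_0$, the squared distance from $v$ to this space is $O(N^{-(2s+2)/d})$.

## 4. Lower bounds for shallow ANN approximations

In this section we show that the exponent in Theorem 3.5 is optimal. We define the terminal value in Setting 4.1 and build test functions in Lemma 4.3. Proposition 4.4 combines them with Proposition 2.1.

### 4.1. An explicit terminal value

We write $x=(x_1,x')$ with $x'\in\mathbb R^{d-1}$. For $d=1$ the variable $x'$ is absent, the sets $\mathcal K_j$ below are singletons, and the function $\chi$ below equals $1$.

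**Setting 4.1.** *Let $s\in\mathbb N$. Define the Rudin–Shapiro polynomials [24] by $P_0=\tilde P_0=1$ and*
$$P_{j+1}(z)=P_j(z)+z^{2^j}\tilde P_j(z),\qquad\tilde P_{j+1}(z)=P_j(z)-z^{2^j}\tilde P_j(z).$$
*For $j\in\mathbb N$ let $K_j=j2^j$ and $\alpha_j=j^{-2}K_j^{-s}2^{-j(d-1)/2}$, and let*
$$g(x)=\sum_{j=1}^\infty\alpha_j\operatorname{Re}\Big[e^{\mathbf iK_jx_1}\prod_{i=2}^dP_j(e^{\mathbf ijx_i})\Big].\tag{4.1}$$

The coefficients of $P_j$ are $\pm1$. The $j$-th summand in (4.1) is therefore a sum of terms $\pm\alpha_j\cos(\omega_{j,k}\cdot x)$, where from now on
$$\omega_{j,k}=(K_j,jk),\qquad k\in\mathcal K_j=\{0,\dots,2^j-1\}^{d-1}.$$

**Lemma 4.2.** *Assume Setting 4.1. Then (4.1) converges uniformly together with its derivatives up to order $s$. If $s=4$, then $u_g$ is bounded and belongs to $\mathcal U$.*

*Proof of Lemma 4.2.* By induction, $|P_j|^2+|\tilde P_j|^2=2^{j+1}$ on the unit circle. So the $j$-th summand is bounded by $Cj^{-2}K_j^{-s}$. It is a trigonometric polynomial of degree at most $K_j$ in each variable. Bernstein's inequality bounds its derivatives up to order $s$ by $Cj^{-2}$.

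For $s=4$, the derivatives $\partial_t^i\partial_x^\alpha u_g=(-\frac12)^iu_{\Delta^i\partial^\alpha g}$ with $2i+|\alpha|\le4$ are bounded and continuous for $t\le T$. Assigning the value $6u_g(T-h,x)-8u_g(T-2h,x)+3u_g(T-3h,x)$ at $(T+h,x)$ gives a $C^2$-extension. ∎

### 4.2. Test functions which annihilate prescribed speeds

Fix $\psi\in C_c^\infty((1,2))$ with $\psi\ge0$ and $\int\psi=1$. Fix also $\zeta\in C_c^\infty((\frac12,2))$ with $\zeta(1)=1$. In the next lemma $r$ is a rescaled time variable and $z$ is a rescaled space variable.

**Lemma 4.3.** *Let $p\in\mathbb N$, $\gamma\in(0,1]$, let $\mathcal S\subseteq\mathbb R$ be finite, and let*
$$H(a)=\prod_{a'\in\mathcal S}\Big(\frac{a-a'}{a-a'-\mathbf i\gamma}\Big)^p.\tag{4.2}$$
*Define $\Theta\colon\mathbb R^2\to\mathbb C$ by $\hat\Theta(\tau,\xi)=-\xi^{-2}\zeta(\xi)\hat\psi(\tau)H(\tau/\xi)$, and let $\varphi=\partial_z^2\Theta$. Then the following statements hold.*

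*(i) For every multi-index $\alpha$ and every $l\in\mathbb N$ we have $|\partial^\alpha\Theta(r,z)|\le C_{\alpha,l}(1+\gamma\|(r,z)\|)^{-l}$, where $C_{\alpha,l}$ does not depend on $p,\gamma,\mathcal S$.*

*(ii) We have $\Theta(r,z)=0$ for $r\le1$. For $\kappa>0$ and $\xi\in\mathbb R$,*
$$\iint\varphi(r,z)e^{-\kappa r-\mathbf i\xi z}\,dr\,dz=\zeta(\xi)\,\hat\psi(-\mathbf i\kappa)\,H(-\mathbf i\kappa/\xi),$$
*where the right side is $0$ if $\zeta(\xi)=0$. Moreover, $\exp(-p\gamma\,\#\mathcal S/\kappa)\le|H(-\mathbf i\kappa)|\le1$.*

*(iii) For $a,b\in\mathbb R$ we have $|H(a)|\le\min\{1,(\operatorname{dist}(a,\mathcal S)/\gamma)^p\}$ and*
$$\iint\varphi(r,z)\,|z+ar-b|\,dr\,dz=-\frac{H(a)}\pi\int\xi^{-2}\zeta(\xi)\hat\psi(a\xi)e^{\mathbf i\xi b}\,d\xi.$$

*Proof of Lemma 4.3.* Each factor in (4.2) has modulus at most $1$ on $\{\operatorname{Im}a\le\gamma/2\}$. Cauchy's estimate gives $|H^{(l)}|\le l!\,(2/\gamma)^l$ on $\mathbb R$, whatever the number of factors. Hence the derivatives of order $l$ of $(\tau,\xi)^\alpha\hat\Theta$ have $L^1$-norm at most $C_{\alpha,l}\gamma^{-l}$. This proves (i).

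For $\xi>0$ and $\operatorname{Im}\tau\le0$ we have
$$\frac{\tau/\xi-a'}{\tau/\xi-a'-\mathbf i\gamma}=1-\gamma\xi\int_0^\infty e^{-\mathbf i\tau r}e^{(\mathbf ia'-\gamma)\xi r}\,dr.$$
So $H(\cdot/\xi)$ is the Fourier–Laplace transform of a finite complex measure $m_\xi$ on $[0,\infty)$. The Fourier transform of $\Theta(r,\cdot)$ equals $-\xi^{-2}\zeta(\xi)(\psi*m_\xi)(r)$. This gives the support property and the identity in (ii). The bounds on $|H(-\mathbf i\kappa)|$ follow from
$$\frac{\kappa}{\kappa+\gamma}\le\frac{|a'+\mathbf i\kappa|}{|a'+\mathbf i(\kappa+\gamma)|}\le1.$$

The bound in (iii) is immediate from (4.2). Two integrations by parts turn the double integral in (iii) into $2\int\Theta(r,b-ar)\,dr$. Its Fourier transform in $b$ is $2\hat\Theta(a\xi,\xi)$, and Fourier inversion proves (iii). ∎

Thus $\varphi$ annihilates all neurons whose parameter $a$ lies in $\mathcal S$. It still detects a decaying mode as long as $p\gamma\,\#\mathcal S\le1$.

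### 4.3. Lower bounds for ReLU ANNs with unrestricted parameters

**Proposition 4.4.** *Assume Setting 4.1 and let $\varepsilon\in(0,\frac12)$. Then there exists $c>0$ such that for all sufficiently large $j$ and all $N\le K_j^{d+1-(d+2)\varepsilon}$ we have*
$$\mathcal E_{N,\infty}(g)\ge c\,j^{-4}K_j^{-2s-2}.$$

*Proof of Proposition 4.4.* We reverse time and translate space so that $O=(0,T)\times(-2\varrho,2\varrho)^d\subseteq Q$ for some $\varrho\in(0,1]$. The target becomes the bounded function
$$v(t,x)=\sum_{i=1}^\infty\alpha_i\operatorname{Re}\sum_{k\in\mathcal K_i}e_{i,k}\exp\big(-\mathbf i\omega_{i,k}\cdot x-\tfrac12\|\omega_{i,k}\|^2t\big),\qquad|e_{i,k}|=1.$$
The outer series converges uniformly for $t\ge0$, by Lemma 4.2 and the maximum principle.

Let $c_*$ be the constant of Proposition 2.1 for $O$, and fix $p\in\mathbb N$ with
$$p/3\ge c_*(d+9)+s+d+8.\tag{4.3}$$
Write $K=K_j$ and $\gamma=K^{\varepsilon-1}$. Constants in this proof depend neither on $j$ nor on the ANN, and $j$ is always large.

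Let $f\in\Sigma_{N,\infty}$. We may assume $\|v-f\|_{L^2(O)}\le1$, so that $\|f\|_{L^1(O)}\le C$. A neuron whose kink misses $O$ is affine on $O$. Hence, on $O$, we can write $f$ as an affine function plus $\sum_{i=1}^Nc_i|A_i|$, with $\|\nabla A_i\|=1$ and $\|A_i\|\le C$. Some $c_i$ may vanish.

*Step 1: Most locations are near few neurons.* An affine function $A$ with $x_1$-coefficient $w\ne0$ can be written uniquely as
$$A(t,x)=\frac wK\big(aK^2t+Kx_1+\mu\cdot x'-\lambda\big).$$
Put $\Pi(A)=(a,\mu,\lambda)\in\mathbb R^{d+1}$.

Consider the indices $\nu=(k,b)\in\mathcal K_j\times\mathbb Z$ with $|b|\le\varrho K/4$. Their number lies between $\frac\varrho4K2^{j(d-1)}=\frac\varrho4K^dj^{1-d}$ and $K^d$. Put $\Pi_\nu=(0,jk,b)$. Let $I_\nu$ be the set of those $i$ for which $\Pi(A_i)$ is defined and $\|\Pi(A_i)-\Pi_\nu\|\le2K^\varepsilon$.

The $\Pi_\nu$ are distinct points of $\{0\}\times\mathbb Z^d$. Therefore
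$$\sum_\nu\#I_\nu\le N(5K^\varepsilon)^d\le5^dK^{d+1-2\varepsilon}.$$
Call $\nu$ *good* if $p\gamma\,\#I_\nu\le1$. At most $5^dpK^{d-\varepsilon}$ indices are not good. So the number $G$ of good indices satisfies
$$G\ge\tfrac\varrho8K2^{j(d-1)}.\tag{4.4}$$

*Step 2: The test functions.* Let $H_\nu,\Theta_\nu,\varphi_\nu$ be given by Lemma 4.3, where $\mathcal S$ is the set of first coordinates of the points $\Pi(A_i)$, $i\in I_\nu$.

Fix $\chi\in C_c^\infty(\mathbb R^{d-1})$ with $\int\chi=1$, supported in $\{|x_2|+\dots+|x_d|\le\varrho/4\}$. Fix a smooth function $\Lambda(t,x_1)$ which is supported in $[-\frac T2,\frac T2]\times[-\frac{3\varrho}2,\frac{3\varrho}2]$ and equals $1$ on $[-\frac T4,\frac T4]\times[-\varrho,\varrho]$. With $r=K^2t$ and $z=\omega_{j,k}\cdot x-b$, put
$$\phi^0_\nu(t,x)=\chi(x')\varphi_\nu(r,z),\qquad\phi_\nu(t,x)=K^{-2}\partial_{x_1}^2\big[\Lambda(t,x_1)\chi(x')\Theta_\nu(r,z)\big].$$

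By Lemma 4.3, $\phi_\nu$ is supported in $[K^{-2},\frac T2]\times[-\frac{3\varrho}2,\frac{3\varrho}2]^d$ and satisfies $\|\phi_\nu\|_{C^3}\le CK^6$. It annihilates affine functions. On the support of $\phi_\nu-\phi_\nu^0$ we have $\|(r,z)\|\ge cK(1+\|(t,x)\|)$. Lemma 4.3(i) thus gives, for every $l\in\mathbb N$,
$$|\phi_\nu(y)-\phi_\nu^0(y)|\le C_lK^{-l}(1+\|y\|)^{-l}.\tag{4.5}$$

*Step 3: The test functions nearly annihilate the ANN.* If an affine function $A$ does not depend on $x_1$, then $\int\phi^0_\nu|A|=0$. Otherwise
$$A=\frac wK\big(z+ar+(\mu-jk)\cdot x'+b-\lambda\big),$$
and Lemma 4.3(iii) yields
$$\int\phi_\nu^0|A|=-\frac{|w|H_\nu(a)}{\pi K^4}\int\xi^{-2}\zeta(\xi)\hat\psi(a\xi)\,\hat\chi\big(\xi(\mu-jk)\big)\,e^{\mathbf i\xi(\lambda-b)}\,d\xi.\tag{4.6}$$
Since $\hat\psi$ and $\hat\chi$ are Schwartz functions, integration by parts shows for every $l$ that
$$\Big|\int\phi^0_\nu|A|\Big|\le C_l\,|w|\,|H_\nu(a)|\,\big(1+\|\Pi(A)-\Pi_\nu\|\big)^{-l}.\tag{4.7}$$

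Let $\eta=K^{-8}$ and assume $\|A-A_i\|\le\eta$ for some $i$. If $\|\Pi(A)-\Pi_\nu\|>K^\varepsilon$, then (4.7) with $l\ge p/\varepsilon$ gives the bound $CK^{-p}$.

Assume instead that $\|\Pi(A)-\Pi_\nu\|\le K^\varepsilon$. Then $\|A/w\|\le CK^2$. As $\|A\|\ge\frac12$, it follows that $|w|\ge cK^{-2}$. The $x_1$-coefficient $\tilde w$ of $A_i$ thus satisfies $|\tilde w|\ge|w|/2$, and
$$\|\Pi(A)-\Pi(A_i)\|\le K\Big\|\frac Aw-\frac{A_i}{\tilde w}\Big\|\le K\,\frac{\eta\,(\|A/w\|+1)}{|\tilde w|}\le CK^5\eta\le K^{-2}.$$
Hence $i\in I_\nu$, and $|H_\nu(a)|\le(K^{-2}/\gamma)^p\le K^{-p}$.

In all cases, using (4.5), we get $\big|\int\phi_\nu|A|\big|\le CK^{-p}$. We apply Proposition 2.1 with $\delta=CK^{-p}$ and $B=CK^6$. Since $N/\eta\le K^{d+9}$, the choice (4.3) gives
$$\Big|\int\phi_\nu f\Big|\le CK^{-s-d-4}.\tag{4.8}$$

*Step 4: Good test functions detect the solution.* We have $K_{i+1}>2K_i$, and $\zeta$ is supported in $(\frac12,2)$. By Lemma 4.3(ii), only the exponentials in $v$ which contain the factor $e^{-\mathbf iKx_1}$ contribute to $\int\phi_\nu^0v$. With $\kappa_m=\|\omega_{j,m}\|^2/(2K^2)\in[\frac12,\frac d2]$ we obtain
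$$\int\phi_\nu^0v=\frac{\alpha_je^{-\mathbf ib}}{2K^3}\sum_{m\in\mathcal K_j}e_{j,m}\,\hat\chi\big(j(m-k)\big)\,\hat\psi(-\mathbf i\kappa_m)\,H_\nu(-\mathbf i\kappa_m).$$

If $\nu$ is good, the term $m=k$ of the sum has modulus at least $e^{-d}e^{-2}$. The moduli of the other terms sum to at most $\sum_{m\in\mathbb Z^{d-1}\setminus\{0\}}|\hat\chi(jm)|$, which tends to $0$ as $j\to\infty$. Moreover, $K^{-s-d-4}=o(\alpha_jK^{-3})$. With (4.5) and (4.8) we conclude that
$$\Big|\int\phi_\nu(v-f)\Big|\ge c\,\alpha_jK^{-3}\qquad\text{for all good }\nu.\tag{4.9}$$

*Step 5: Almost orthogonality.* Let $q_\nu\in\mathbb C$. Plancherel's theorem in $(K^2t,Kx_1)$ and the substitution $\tau=a\xi$ give
$$\Big\|\sum_\nu q_\nu\phi_\nu^0\Big\|_2^2=\frac1{4\pi^2K^3}\iiint\xi\,\big|\zeta(\xi)\hat\psi(a\xi)\chi(x')\big|^2\,\Big|\sum_{k,b}q_{k,b}H_{k,b}(a)e^{\mathbf i\xi(jk\cdot x'-b)}\Big|^2dx'\,d\xi\,da.$$

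For fixed $\xi\in(\frac12,2)$ the inner sum has period $2\pi/(j\xi)\le4\pi$ in each coordinate of $x'$. The support of $\chi$ is covered by period cubes of bounded total volume. By Parseval's identity, the integral over $x'$ is therefore at most
$$\frac{C}{1+a^2}\sum_k\Big|\sum_bq_{k,b}H_{k,b}(a)e^{-\mathbf i\xi b}\Big|^2.$$
Next we apply Parseval's identity in $\xi\in(0,2\pi)$, use $|H_\nu(a)|\le1$, and integrate in $a$. Together with (4.5) this gives
$$\Big\|\sum_\nu q_\nu\phi_\nu\Big\|_2^2\le CK^{-3}\sum_\nu|q_\nu|^2.\tag{4.10}$$

For good $\nu$ choose $|q_\nu|=1$ such that $q_\nu\int\phi_\nu(v-f)\ge0$, and put $q_\nu=0$ otherwise. Then (4.9), (4.10), and the Cauchy–Schwarz inequality yield
$$c\,G\alpha_jK^{-3}\le CK^{-3/2}G^{1/2}\|v-f\|_{L^2(O)}.$$
By (4.4) we arrive at $\|v-f\|_{L^2(O)}^2\ge c\,G\alpha_j^2K^{-3}\ge c\,j^{-4}K^{-2s-2}$. ∎

**Theorem 4.5.** *Assume Setting 4.1. Then for every $\varepsilon>0$ and all sufficiently large $N$ we have $\mathcal E_{N,\infty}(g)\ge N^{-\beta_s-\varepsilon}$. In particular, for every $R\in[1,\infty]$,*
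$$\lim_{N\to\infty}\frac{-\ln\mathcal E_{N,R}(g)}{\ln N}=\min\Big\{4,\frac{2s+2}{d+1}\Big\}.$$

*Proof of Theorem 4.5.* Let $\varepsilon'\in(0,\frac12)$. For large $N$ take the least $j$ with $N\le K_j^{d+1-(d+2)\varepsilon'}$. Since $K_j\le4K_{j-1}$, we have $K_j\le4N^{1/(d+1-(d+2)\varepsilon')}$ and $j=O(\ln N)$. Proposition 4.4 with sufficiently small $\varepsilon'$ gives, for large $N$,
$$\mathcal E_{N,\infty}(g)\ge N^{-(2s+2)/(d+1)-\varepsilon}.$$

It remains to show $\mathcal E_{N,\infty}(g)\ge cN^{-4}$, which is standard (cf. [21]). For $t<T$ the function $u_g(t,\cdot)$ is real analytic and periodic, and it is not constant in $x_1$. So there is a box in $Q$ on which $|\partial_{x_1}^2u_g|\ge c$.

Divide each $x_1$-segment of this box into $2N$ intervals of equal length $h$. Any $f\in\Sigma_{N,\infty}$ is affine on at least $N$ of them. On such an interval, testing $u_g-f$ against the second derivative of a rescaled non-negative bump function gives $\int|u_g-f|^2\,dx_1\ge ch^5$. Summing and integrating over the other variables proves the bound $cN^{-4}$.

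The limit follows by combining these lower bounds with Lemma 4.2 and Theorem 3.5. ∎

### 4.4. Lower bounds for smooth activation functions

The loss of the time dimension is not peculiar to the ReLU. The next corollary covers the logistic function, the hyperbolic tangent, softplus, GELU, and swish.

**Corollary 4.6.** *Assume Setting 4.1, let $q,\varepsilon>0$, and let $\mathbb A\in C^\infty(\mathbb R,\mathbb R)$ be such that $\mathbb A''$ is a Schwartz function. Then for all sufficiently large $N$ and every $f$ of the form (1.1), with $\mathbb A$ in place of $\sigma$ and parameters in $[-N^q,N^q]$, we have*
$$\int_Q|u_g-f|^2\ge N^{-(2s+2)/(d+1)-\varepsilon}.$$

*Proof of Corollary 4.6.* Write $f=c_0+\sum_ic_i\,\mathbb A\circ A_i$, and carry out the proof of Proposition 4.4 with these $A_i$, without normalizing them. Only (4.8) needs a new argument.

Up to an affine function, $\mathbb A(z)=\frac12\int\mathbb A''(y)|z-y|\,dy$. Hence (4.6) holds for $\mathbb A\circ A$ in place of $|A|$, with the additional factor $\frac12\widehat{\mathbb A''}(-K\xi/w)$ in the integrand. This factor and its $\xi$-derivatives are bounded on $[\frac12,2]$, uniformly in $K/w$. So (4.7) holds for $\mathbb A\circ A$ as well.

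Consequently $\int\phi_\nu^0\,\mathbb A\circ A_i$ vanishes for $i\in I_\nu$, and otherwise it is $O(K^{-l})$ for every $l$. The number and the size of the parameters are polynomial in $K$, and $\mathbb A$ grows at most linearly. Therefore (4.5) gives (4.8). We conclude as in the first paragraph of the proof of Theorem 4.5. ∎

## 5. Optimal error estimates for the deep Kolmogorov method

In this section we deduce Theorem 1.2 from Theorems 3.5 and 4.5. We need the regularity of the terminal value and the error decomposition of [1].

### 5.1. Regularity of terminal values

**Lemma 5.1.** *Let $u\in\mathcal U$ and $g=u(T,\cdot)$. Then $u=u_g$ and $g\in H^4_{\mathrm{loc}}(\mathbb R^d)$.*

*Proof of Lemma 5.1.* The identity $u=u_g$ is the Feynman–Kac formula (cf. [1, Subsection 4.2]). Let $\phi\in C_c^\infty(\mathbb R^d)$. Applying (1.2) twice gives, for $t\in(0,T)$,
$$\int\partial_t^2u(t,x)\,\phi(x)\,dx=\frac14\int u(t,x)\,\Delta^2\phi(x)\,dx.$$
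Letting $t\to T$ shows that $\Delta^2g=4\,\partial_t^2u(T,\cdot)$ in the sense of distributions. The right side is continuous, so interior elliptic regularity yields $g\in H^4_{\mathrm{loc}}(\mathbb R^d)$. ∎

### 5.2. Error estimates for the deep Kolmogorov method

The following result is [1, Proposition 4.5] with $R_1=R_2=R$ and bounded $\mathbb X_1$. Its sampling term is simplified as in the proof of [1, Corollary 4.8].

**Proposition 5.2 (Cîmpean et al.).** *In the situation of Theorem 1.2 let $u\in\mathcal U$. Then there exists $c\in(0,\infty)$ such that for all $R\in(1,\infty)$, all $M,L,\ell$, and every random variable $\vartheta$ in $[-R,R]^{\mathfrak d(\ell)}$ we have*
$$\begin{aligned}\mathbb E\Big[\int_Q|u-\mathcal N^{\ell,\vartheta}|^2\Big]&\le\inf_{\theta\in(-R,R)^{\mathfrak d(\ell)}}\int_Q|u-\mathcal N^{\ell,\theta}|^2+[R+\max\{\ell_1,\dots,\ell_{L-1}\}]^{cL}M_1^{-1/2}\\&\quad+\operatorname{vol}(Q)\,\mathbb E\Big[\mathbb F_{M,\ell}(\vartheta)-\inf_{\theta\in(-R,R)^{\mathfrak d(\ell)}}\mathbb F_{M,\ell}(\theta)\Big].\end{aligned}$$

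*Proof of Theorem 1.2.* Note that $\beta=\beta_4$ and that $4\ne2d+1$.

For (i), let $N=\min\{\ell_1,\dots,\ell_{L-1}\}$. Lemma 5.1 and Theorem 3.5 provide $f\in\Sigma_{N,1}$ with $\int_Q|u-f|^2\le cN^{-\beta}$. If $N\ge2$, the identity $z=\sigma(z)-\sigma(-z)$ carries the value of $f$ through the remaining hidden layers. Hence $f=\mathcal N^{\ell,\theta}$ for some $\theta\in[-1,1]^{\mathfrak d(\ell)}$. If $N=1$, we take $\theta=0$ and enlarge $c$. Proposition 5.2 now gives (1.3).

Statement (ii) follows from Lemma 4.2 and Theorem 4.5 with $s=4$.

For (iii), suppose that (1.3) holds for this $u$ with an exponent $\beta'>\beta$, for $L=2$ and all $R\ge c$. Fix $R=c+1$, $M_2=1$, and $\ell=(d+1,N,1)$. Fix a dense sequence in $[-R,R]^{\mathfrak d(\ell)}$, and let $\vartheta$ be its first element whose loss is within $1/M_1$ of the infimum. This is a random variable. Letting $M_1\to\infty$ in (1.3) gives
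$$\inf_{f\in\Sigma_{N,\infty}}\int_Q|u-f|^2\le cN^{-\beta'}\qquad\text{for all }N\in\mathbb N,$$
which contradicts (ii). ∎
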